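# Confidence intervals for causal effects from main and validation data when confounding may be weak

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Ding (2020) estimate a causal effect from small validation data that record all confounders, and reduce the variance with big main data that miss some of them. When the missing confounders are weak, the reduction can remove the entire linear term of the estimator. We show that first-order inference then fails. A nominal 95% Wald interval can have limiting coverage below 92%, and the analytic variance estimator can be negative with probability tending to one half. We propose to take the range of a bias-corrected quadratic approximation of the estimator over a ball of reweightings. With radius 2 in place of 1.96, this interval has at least 95% asymptotic coverage, uniformly in the strength of confounding and in the size of the main data. The result applies to estimators defined by smooth estimating equations. It rests on a sharp, dimension-free inequality for level sets of quadratic polynomials of a normal vector. A second inequality shows that 1.96 itself suffices when the second-order term is symmetric.

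*Keywords:* Control variate; Degenerate influence function; Stochastic localization; Two-phase sampling; Uniform inference.

## 1 Introduction

Large administrative databases often lack confounders that a smaller study records. Yang and Ding (2020) combine the two kinds of data in a simple way. They start from an initial estimator that adjusts for all confounders in the validation data. They then compute an error-prone estimator, which ignores the additional confounders, from each dataset, and use the difference as a control variate. The construction extends Chen and Chen (2000) and Lin and Chen (2014), and has been carried over to mismeasured exposures (Barnatchez et al., 2024; Murali et al., 2026). Inference in this literature uses a first-order normal approximation at a fixed distribution.

The method can remove almost all of the variance. In the application of Yang and Ding (2020), with $n_2=1{,}148$ validation units and $n_1\approx43{,}600$ main units, one standard error falls from 0.0111 to 0.0024. We ask whether the confidence interval can be trusted when the method works this well.

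If the additional covariates are unrelated to treatment and outcome, the initial and error-prone estimators can have the same influence function, and the control variate cancels it. What remains is an error of order $n_1^{-1/2}$ from the main data and a non-normal error of order $n_2^{-1}$ from the validation data. The two are comparable when $n_1\approx n_2^2$, which for that validation sample means a database of 1.3 million records. Validation data are collected because the strength of confounding is unknown, so an interval should be valid whatever that strength turns out to be.

The closest earlier work concerns smooth functions of a normal mean near a point where the gradient vanishes. The main example is the product of coefficients in mediation analysis. MacKinnon et al. (2004) document the poor behavior of the Wald interval by simulation, and Drton and Xiao (2016) study Wald statistics at singular points. Andrews and Mikusheva (2016) obtain valid tests from a bound on the curvature of the null hypothesis. As the curvature increases, their critical value approaches that of projection, which grows with the dimension. Shi (2015) corrects a nearly degenerate statistic for bias and simulates a worst-case critical value. Bei and Navjeevan (2026) give conditions, covering the product of two independently estimated normal means, under which one degree of freedom suffices; otherwise they use a bootstrap. We know of no earlier critical value that is close to the normal one and valid for all quadratic functions in all dimensions.

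In this article, we give such a critical value and show that it is the smallest possible for our interval (Theorem 1). At the 95% level it is at most 2. We also show that the normal critical value is valid in every dimension when the Hessian has a symmetric spectrum (Theorem 2). These inequalities yield a uniformly valid interval for the combined estimator (Theorem 3). It needs no pretest, sample splitting or simulation. Where the first-order approximation holds, it is about 2% longer than the Wald interval.

Several ingredients are borrowed. Taking the range of a statistic over reweightings comes from empirical likelihood (Owen, 2001), and our bias estimate is that of the infinitesimal jackknife (Efron, 1982). Reducing an inequality to lines goes back to Lovász and Simonovits (1993), among others. Our reduction is a discrete-time form of the stochastic localization of Eldan (2013), as adapted to complex-analytic sets by Klartag (2018).

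We write $\Phi$ for the standard normal distribution function and $|\cdot|$ for the Euclidean norm. All proofs are in the supplementary material that follows the references.

## 2 Basic setup

### 2.1 Notation: two data sources and the combined estimator

Let $W=(A,X,U,Y)$ consist of a binary treatment, two covariate vectors and an outcome. We observe $(A,X,Y)$ for the $n_1$ units in $\mathcal S_1$, and $U$ only for the $n_2$ units in $\mathcal S_2\subset\mathcal S_1$.

**Assumption 1.** The units in $\mathcal S_1$ are independent draws from a law $P$, and $\mathcal S_2$ is a simple random sample of them.

The initial estimator $\hat\tau_2$ uses the validation data and has limit $\tau=\tau(P)$. This limit is the causal effect under ignorability given $(X,U)$, overlap, and the model conditions of the chosen estimator. The error-prone estimator $\hat\tau_{d,\mathrm{ep}}$, which may be a vector, uses $(A,X,Y)$ in $\mathcal S_d$ and has limit $\tau_{\mathrm{ep}}$, for $d=1,2$. Let $\psi$ and $\phi$ be the influence functions of the initial and error-prone estimators. Define
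$$
\Omega=\operatorname{var}(\phi),\qquad \lambda=\Omega^{-1}\operatorname{cov}(\phi,\psi),\qquad \chi=\psi-\lambda^{T}\phi,\qquad \sigma^2=\operatorname{var}(\chi).
$$
We obtain $\hat\Omega$, $\hat\lambda$ and $\hat\sigma^2$ from the estimated influence functions $(\hat\psi_j,\hat\phi_j)$, $j\in\mathcal S_2$. The combined estimator is
$$
\hat\tau=\hat\tau_2-\hat\lambda^{T}(\hat\tau_{2,\mathrm{ep}}-\hat\tau_{1,\mathrm{ep}}).\tag{1}
$$
Its first-order variance is
$$
v=\sigma^2/n_2+s^2,\qquad s^2=\lambda^{T}\Omega\lambda/n_1 .
$$
The Wald interval is $\hat\tau\pm z\hat v^{1/2}$, where $\hat v$ and $\hat s$ are plug-in estimators.

These are the formulas of Yang and Ding (2020), with all moments computed in the validation data. Their analytic variance estimator instead uses the main-data estimate $\hat\Omega_1$ of $\Omega$. For scalar $\phi$ it is
$$
\hat v'=n_2^{-1}\Big\{\overline{\hat\psi^2}-(1-n_2/n_1)\big(\overline{\hat\psi\hat\phi}\big)^2/\hat\Omega_1\Big\},
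$$
where bars denote averages over $\mathcal S_2$.

### 2.2 Regularity assumptions

We suppose that $\hat\tau_2$, $\hat\tau_{2,\mathrm{ep}}$ and $\hat\lambda$ are components of a root $\hat\theta\in\Theta\subset\mathbb R^k$ of $\sum_{j\in\mathcal S_2}m(W_j;\theta)=0$. A subsystem that does not involve $U$ defines the error-prone estimator. Dots denote derivatives in $\theta$.

**Example 1.** Consider regression imputation, inverse probability weighting or augmented inverse probability weighting (AIPW) with smooth parametric working models. The estimand may be a difference, a log risk ratio or a log odds ratio. Let $m_0(W;\theta_0)$ stack the equations for the working models and for $\tau$ and $\tau_{\mathrm{ep}}$. Then $\psi$ and $\phi$ are components of $-J_0^{-1}m_0$, where $J_0=E(\dot m_0)$. Appending $\dot m_0-J_0$ and $\phi(\psi-\lambda^T\phi)$ gives a system for $\theta=(\theta_0,J_0,\lambda)$. Its Jacobian is block triangular, and is nonsingular when $J_0$ and $\Omega$ are.

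**Assumption 2.** The sample space and $\Theta$ are compact, and $\mathcal P$ is a weakly compact set of laws. The function $m$ and its first three derivatives in $\theta$ are jointly continuous. For each $P\in\mathcal P$, the equation $E\{m(W;\theta)\}=0$ has a unique root in $\Theta$. The root is interior, and $J=E(\dot m)$ is nonsingular there. The same holds for the error-prone subsystem. Finally, $\operatorname{var}(\psi)>0$ and $\Omega$ is nonsingular.

**Assumption 3.** There is a constant $C$ such that $E|\chi|^3\le C\sigma^3$ for all $P\in\mathcal P$.

Assumption 3 is the kind of condition used for uniform validity of the ordinary $t$ interval. It holds, for example, if $W$ takes finitely many values with probabilities bounded away from zero. Neither assumption keeps $\sigma$ away from zero.

### 2.3 Failure of first-order inference

**Example 2.** Let $X$ be empty, $A$ be Bernoulli$(1/2)$, $U\in\{-1,1\}$ and $Y\in\{0,1\}$. For $|a|,|b|\le0.1$, let
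$$
E(U\mid A)=a(A-\tfrac12),\qquad E(Y\mid A,U)=\tfrac14+b\{U-a(A-\tfrac12)\}.
$$
The initial estimator is the coefficient of $A$ in the least squares fit of $Y$ on $(1,A,U)$. The error-prone estimator is the difference in mean outcomes. Then $\tau=-ab$ and $\tau_{\mathrm{ep}}=0$, and Assumptions 2 and 3 hold.

**Proposition 1.** *In Example 2, let $n_2\to\infty$.*

*(i) If $n_2^2/n_1\to0$, there are $a,b$ of order $n_2^{-1/2}$ for which*
$$
\liminf P(\hat\tau-z\hat v^{1/2}>\tau)\ge\Phi(-z/\sqrt2)-\Phi(-3z/\sqrt2).
$$

*(ii) If $a=b=0$ and $n_2^{3/2}/n_1\to0$, then $P(\hat v'<0)\to1/2$.*

*(iii) There is $\delta>0$ such that, whatever $n_1$ is, every interval with uniform asymptotic coverage 95% satisfies $\liminf P(\text{length}\ge\delta/n_2)\ge0.8$ at $a=b=0$.*

The bound in (i) exceeds 0.082 for a nominal 95% interval and 0.034 for a nominal 99% interval. Proposition 1 does not contradict the results of Yang and Ding (2020), which concern a fixed law at the scale $n_2^{-1/2}$. Part (ii) does not apply to the bootstrap standard errors in their application.

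## 3 Methodology and main results

### 3.1 A general strategy

For $u\in\mathbb R^{n_2}$ near zero, give validation unit $j$ the weight $1+u_j-\bar u$ and solve the weighted estimating equations. Holding the main-data estimate fixed, put
$$
T(u)=\hat\tau_2(u)-\hat\lambda(u)^T\{\hat\tau_{2,\mathrm{ep}}(u)-\hat\tau_{1,\mathrm{ep}}\}.
$$
Let $g$ and $H$ be the gradient and Hessian of $T$ at zero. We form the interval
$$
\Big\{\hat\tau-\tfrac12\operatorname{tr}H+\hat s\,u_0+g^Tu+\tfrac12u^THu\ :\ u_0^2+|u|^2\le z^2\Big\}.\tag{2}
$$
Let $\mathcal I(z)$ be this interval lengthened by $\varepsilon/n_2$ at each end. Any fixed $\varepsilon>0$ will do. It absorbs the remainder at laws where the second-order term also vanishes.

If $H=0$, then (2) is a Wald interval. Otherwise the trace corrects the bias, and the quadratic term makes the interval asymmetric. The main data enter only through $\hat\tau_{1,\mathrm{ep}}$ and $n_1$.

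**Remark 1.** Equation (S3) gives $g$ and $H$ explicitly, and shows that the rank of $H$ does not grow with $n_2$. Each endpoint requires only a one-dimensional convex minimization. By strong duality for one quadratic constraint (Boyd and Vandenberghe, 2004, Appendix B), the upper endpoint of (2) is
$$
\hat\tau-\tfrac12\operatorname{tr}H+\tfrac12\inf_\mu\big\{\mu z^2+\hat s^2/\mu+g^T(\mu I-H)^{-1}g\big\},
$$
where $\mu$ exceeds zero and all eigenvalues of $H$. The lower endpoint is analogous.

### 3.2 Two Gaussian inequalities

In the limit, the problem is to cover $f(\mu)$ from $Z\sim\mathcal N(\mu,I_d)$, where $f$ is a polynomial of degree at most two. The counterpart of (2) is
$$
\big\{f(x)-\tfrac12\operatorname{tr}\nabla^2f\ :\ |x-Z|\le z\big\}.\tag{3}
$$
Because $Ef(Z)=f(\mu)+\frac12\operatorname{tr}\nabla^2f$, this interval covers $f(\mu)$ exactly when $D\le z$, where $D$ is the distance from $Z$ to the set $\{x:f(x)=Ef(Z)\}$.

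The usual projection argument needs a radius $z$ of order $d^{1/2}$. In fact the dimension plays no role. For $\zeta\sim\mathcal N(0,1)$, define
$$
c(z)=\inf_{0<x\le1}P\big(|\zeta-x|\le z\ \text{ or }\ |\zeta+1/x|\le z\big).
$$

**Theorem 1.** *For every $d$, $\mu$, $z>0$ and polynomial $f$ of degree at most two,*
$$
P(D\le z)\ge c(z).
$$
*No larger constant is valid, even for $d=1$. Moreover, $c(2)>0.95$.*

Letting $x\to0$ shows that $c(z)\le2\Phi(z)-1$. Numerically, $c(1.96)\approx0.946$. This small loss disappears for an important class of polynomials.

**Theorem 2.** *Suppose that $\nabla^2f$ and $-\nabla^2f$ have the same eigenvalues, counted with multiplicity. Then, for every $d$, $\mu$ and $z>0$,*
$$
P(D\le z)\ge2\Phi(z)-1.
$$

In Theorem 2 the trace vanishes, so (3) is the profile likelihood interval with the $\chi^2_1$ critical value. The case $d=2$ is in substance due to Bei and Navjeevan (2026). For general $d$, the inequality of Klartag (2018) gives two degrees of freedom, that is, radius 2.45 in place of 1.96.

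**Remark 2.** Let $(\hat t,\hat a,\hat b)$ be normal with mean $(t,a,b)$ and known nonsingular covariance, with the vectors $\hat a$ and $\hat b$ uncorrelated. Theorem 2 applies to $t-a^Tb$ in any dimension. To see this, standardize $\hat a$, $\hat b$ and the residual of $\hat t$ on them. Changing the sign of the first block then changes the sign of the Hessian. This covers a crude effect minus an omitted-variable bias, and it applies in the same way to a total indirect effect through several mediators.

### 3.3 Uniform validity

Let $\hat\tau_\infty$ be (1) with $\tau_{\mathrm{ep}}$ in place of $\hat\tau_{1,\mathrm{ep}}$. At a fixed law with $\sigma=0$, the variable $n_2(\hat\tau_\infty-\tau)$ converges in distribution to a quadratic form in normal variables; see (S4).

**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

*(i) For every $z>0$,*
$$
\liminf_{n_2\to\infty}\ \inf_{n_1\ge n_2}\ \inf_{P\in\mathcal P}P\{\tau\in\mathcal I(z)\}\ge c(z).
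$$
*In particular, $\mathcal I(2)$ has uniform asymptotic coverage at least 95%.*

*(ii) Along any sequence of laws and sample sizes with $n_2\to\infty$, the length of $\mathcal I(z)$ is $O_P(v^{1/2}+n_2^{-1})$. If $n_2^2v\to\infty$, its endpoints are $\hat\tau\pm zv^{1/2}+o_P(v^{1/2})$.*

*(iii) Suppose that the limit law of $n_2(\hat\tau_\infty-\tau)$ is symmetric about zero at every $P\in\mathcal P$ with $\sigma=0$. Then (i) holds with $2\Phi(z)-1$ in place of $c(z)$.*

Part (ii) shows that the interval keeps the variance reduction from the main data. By Proposition 1(iii), the additional term $n_2^{-1}$ cannot be avoided in general.

### 3.4 Augmented inverse probability weighting

Let $X$ include an intercept. Consider the working models
$$
e=\operatorname{expit}(\alpha^TX+\gamma^TU),\qquad \mu_t=h(\eta_t^TX+\beta_t^TU)\quad(t=0,1)
$$
for the propensity score and the mean outcome in arm $t$, where $h$ is the identity or the expit function. Fit them by their usual score equations. Let $\hat\tau_2$ be the AIPW estimator of the average causal effect, and let the error-prone estimator be the same procedure without $U$.

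**Proposition 2.** *Under Assumptions 1 and 2, suppose that the working models are correct at $P$, with $\gamma=\beta_0=\beta_1=0$. Then $\sigma=0$, and $n_2(\hat\tau_\infty-\tau)$ converges in distribution to the inner product of two independent centered normal vectors. In particular, the limit is symmetric.*

If these are the only laws in $\mathcal P$ with $\sigma=0$, Theorem 3(iii) allows $z=1.96$. Uniform validity then costs nothing to first order. Section S6 gives a sufficient condition for this, and for Assumption 3, near such a law.

## 4 Discussion

When the main data are big and the missing confounders are weak, the second-order error of the validation estimators limits the precision. Its distribution depends on local parameters that cannot be estimated consistently. Theorem 1 makes their estimation unnecessary, because one radius works for every quadratic polynomial.

Our results have limits. They control the sum of the two tail errors, not each separately, and the interval can be conservative near degeneracy. Theorem 3 is asymptotic, and we have not studied finite-sample performance by simulation. It assumes bounded data and a fixed number of smooth estimating equations, so it does not cover matching or machine learning estimators. Theorems 1 and 2 do not depend on the dimension, so an extension to many covariates would need a new normal approximation but no new Gaussian inequality.

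---

# Supplementary material

## S1 A localization lemma

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. A standard normal vector in $\mathbb K^d$ has independent $\mathcal N(0,1)$ real coordinates. A star denotes the conjugate transpose.

**Lemma S1.** *Let $F:\mathbb K^d\to\mathbb K$ be a polynomial over $\mathbb K$ of degree at most two, and let $G$ be standard normal in $\mathbb K^d$. There are random vectors $p,w\in\mathbb K^d$, with $|w|\le1$, such that for an independent standard normal $\zeta\in\mathbb K$,*
$$
p+\zeta w\ \text{ has the law of }G,\qquad E\{F(p+\zeta w)\mid p,w\}=EF(G)\quad\text{almost surely}.
$$

*Proof.* For $d=1$ take $p=0$ and $w=1$. Let $d\ge2$, and let $x^TBx$ be the quadratic part of $F$. For positive semidefinite Hermitian $\Sigma$, define $N(p,\Sigma)=EF(p+\Sigma^{1/2}G)$. This equals $F(p)+\operatorname{tr}(B\Sigma)$ in the real case. It equals $F(p)$ in the complex case, where $E\zeta^2=0$.

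Fix $\delta\in(0,1)$, and start from $p_0=0$ and $\Sigma_0=I$. Given $(p_j,\Sigma_j)$, put $w_j=0$ if the second largest eigenvalue of $\Sigma_j$ is below $\delta$. Otherwise choose $w_j$ measurably in the span of two leading eigenvectors, with
$$
|w_j|^2=\delta,\qquad F'(p_j)w_j=0 .
$$
This is possible because a linear equation on a two-dimensional space over $\mathbb K$ has a nonzero solution. With independent standard normal $\zeta_j\in\mathbb K$, set
$$
p_{j+1}=p_j+\zeta_jw_j,\qquad \Sigma_{j+1}=\Sigma_j-w_jw_j^* .
$$
The choice of $w_j$ ensures $0\preceq\Sigma_{j+1}\preceq I$. Each nonzero step lowers the trace by $\delta$, and after a zero step the process is constant. Hence at time $l=\lceil d/\delta\rceil$ the second eigenvalue of $\Sigma_l$ is below $\delta$.

For $y\in\mathbb K^d$, the conditional mean of $\exp\{i\operatorname{Re}(\zeta_jy^*w_j)\}$ is $\exp(-|y^*w_j|^2/2)$. Thus $\exp\{i\operatorname{Re}(y^*p_j)-y^*\Sigma_jy/2\}$ is a martingale, and
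$$
E\exp\{i\operatorname{Re}(y^*p_l)-y^*\Sigma_ly/2\}=\exp(-|y|^2/2).\tag{S1}
$$
Because $F'(p_j)w_j=0$,
$$
N(p_{j+1},\Sigma_{j+1})-N(p_j,\Sigma_j)=(\zeta_j^2-E\zeta_j^2)\,w_j^TBw_j .
$$
These are martingale differences with second moments $O(\delta^2)$. Therefore
$$
E|N(p_l,\Sigma_l)-EF(G)|^2=O(l\delta^2)=O(\delta).
$$

Finally, $E|p_l|^2\le2d$, so the laws of $(p_l,\Sigma_l)$ are tight as $\delta\to0$. Let $(p,\Sigma)$ be a subsequential limit in distribution. It satisfies (S1), because the integrand is bounded and continuous. It also satisfies $N(p,\Sigma)=EF(G)$, $0\preceq\Sigma\preceq I$ and $\operatorname{rank}\Sigma\le1$ almost surely. Write $\Sigma=ww^*$. The left side of (S1) is then the characteristic function of $p+\zeta w$, and both claims follow. ∎

## S2 Proof of Theorem 1

By translation we may take $\mu=0$. Apply Lemma S1 with $\mathbb K=\mathbb R$ and $F=f$, and condition on $(p,w)$. The polynomial $\zeta\mapsto f(p+\zeta w)-Ef(Z)$ has degree at most two and mean zero. It is therefore of the form
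$$
b_1\zeta+b_2(\zeta^2-1).
$$
If $\zeta$ lies within $z$ of one of its roots, then $D\le z|w|\le z$.

If $b_2=0$, zero is a root, and the conditional probability that $D\le z$ is at least $2\Phi(z)-1\ge c(z)$. If $b_2\ne0$, there are two real roots with product $-1$. After reflecting $\zeta$ if necessary, they are $x$ and $-1/x$ with $0<x\le1$. The conditional probability is again at least $c(z)$. Averaging proves the inequality.

For sharpness, take $d=1$, $\mu=0$ and $f(\zeta)=(\zeta-x)(\zeta+1/x)$, which has mean zero.

It remains to bound $c(2)$. Let $\pi(x)$ be the probability that $\zeta$ lies outside both $[x-2,x+2]$ and $[-1/x-2,\,2-1/x]$. The probability $\pi_0(x)=\Phi(x-2)+\Phi(-x-2)$ of lying outside the first interval increases in $x>0$. There are four cases.

- If $x\le0.2$, then $\pi(x)\le\pi_0(0.2)<0.0499$.
- If $0.2\le x\le0.22$, the second interval contains $[-6,-3]$, which is disjoint from the first. Thus $\pi(x)\le\pi_0(0.22)-0.0013<0.0495$.
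- If $0.22\le x<2-\sqrt3$, the uncovered set lies in $(-\infty,-5.7)\cup(-2.55,-1.73)\cup(2.22,\infty)$. Thus $\pi(x)<0.0497$.
- If $2-\sqrt3\le x\le1$, the intervals meet and cover $[-3,2.26]$. Thus $\pi(x)<0.02$.

Hence $c(2)\ge0.9501$. ∎

## S3 Proof of Theorem 2

We first treat the plane by comparing arcs on each circle, an approach we take from Bei and Navjeevan (2026). We give a complete argument for all radii.

We use the S-lemma (Boyd and Vandenberghe, 2004, Appendix B). It states that if $q_0,q_1$ are real quadratic polynomials, $q_0$ is somewhere positive, and $q_0\ge0$ implies $q_1\ge0$, then $q_1\ge\nu q_0$ everywhere for some $\nu\ge0$.

**Lemma S2.** *Let $f$ be a harmonic polynomial of degree at most two on $\mathbb R^2$, with $f(0)=0$. A standard normal vector lies within $z$ of $\{f=0\}$ with probability at least $2\Phi(z)-1$.*

*Proof.* Identify the plane with $\mathbb C$. Call a point *covered* if it is within $z$ of $\{f=0\}$. Every circle of radius $R\le z$ about zero is entirely covered. For $R>z$, put $\beta=\arcsin(z/R)$. We show that the covered points of the circle of radius $R$ have angular measure at least $4\beta$. A line through zero gives exactly this measure, so integration over $R$ will prove the lemma.

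The claim is immediate if $f$ is linear. Otherwise rescale so that $f(x)=x^TBx+2\ell^Tx$, where $B$ has eigenvalues $\pm1$. Put $\varrho=R\cos\beta$. If $f(\varrho e^{it'})=0$ and $|t-t'|\le\beta$, then
$$
|Re^{it}-\varrho e^{it'}|^2\le R^2+\varrho^2-2R\varrho\cos\beta=z^2 .
$$
So each zero of $q(t)=\varrho^{-2}f(\varrho e^{it})$ is the center of a covered arc of half-width $\beta$.

The trigonometric polynomial $q$ has mean zero. Its first and second harmonics have amplitudes $2|\ell|/\varrho$ and $1$. It therefore has between two and four distinct zeros. If all gaps $l_j$ between consecutive zeros are at most $\pi$, the covered measure is at least
$$
\sum_j\min(l_j,2\beta)\ge\sum_j2\beta l_j/\pi=4\beta .
$$
Otherwise rotate so that $\pm t_0$ are zeros and all zeros lie in $[-t_0,t_0]$, where $0<t_0<\pi/2$. If $t_0\ge\beta$, the arcs centered at $\pm t_0$ have disjoint interiors, and the claim holds.

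Suppose finally that $t_0<\beta$, so that $c_0=\cos t_0>\varrho/R$. After replacing $f$ by $-f$ if necessary, we can factor
$$
q(t)=2(\cos t-c_0)\{\cos(t-t_1)-c_1\},\qquad c_1\ge0 .
$$
Mean zero gives $\cos t_1=-2c_0c_1$. If $c_1\le1$, then $t_1\pm\arccos c_1$ are zeros whose cosines sum to $2c_1\cos t_1\le0$. This is impossible, because every zero has positive cosine. Hence $c_1>1$. Since $c_0c_1\le1/2$, we also have $c_0<1/2$.

The first harmonic gives $|\ell|^2/\varrho^2=c_1^2+c_0^2+2c_0c_1\cos t_1$. Therefore
$$
c_0^2|\ell|^2/\varrho^2=c_0^2c_1^2(1-4c_0^2)+c_0^4\le(\tfrac12-c_0^2)^2 .
$$
It follows that $c_0(|\ell|/\varrho+\sqrt2)\le1-(c_0-1/\sqrt2)^2\le1$, and hence
$$
|\ell|+\sqrt2\varrho\le\varrho/c_0<R.\tag{S2}
$$

We claim that the whole circle is then covered. Suppose that a point $y$ with $|y|=R$ is not. After a change of sign if necessary, $f>0$ on the disc $|x-y|\le z$. The S-lemma gives $\nu\ge0$ such that
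$$
f(x)+\nu(|x|^2-2y^Tx+\varrho^2)\ge0\quad\text{for all }x .
$$
Because $B$ has the eigenvalue $-1$, we must have $\nu\ge1$. Thus $f(x)\le\nu(|x|^2+2|\ell||x|)$. Taking $x=\varrho y/(\sqrt2R)$ yields $2\varrho^2\ge\sqrt2\varrho(R-|\ell|)$, which contradicts (S2). ∎

*Proof of Theorem 2.* We may take $\mu=0$ and $f(0)=0$. The Hessian has trace zero, so $Ef(Z)=0$. If $d$ is odd, add a coordinate on which $f$ does not depend; this leaves $D$ unchanged. Pair opposite eigenvalues. In suitable orthonormal coordinates,
$$
f(x,y)=\sum_j\nu_j(x_j^2-y_j^2)+\text{linear terms}=\operatorname{Re}F(x+iy),
$$
where $F$ is a complex polynomial of degree at most two with $F(0)=0$.

Apply Lemma S1 with $\mathbb K=\mathbb C$. It gives $F(p)=0$ almost surely. Given $(p,w)$, the function $\zeta\mapsto f(p+\zeta w)$ is thus a harmonic polynomial of degree at most two that vanishes at zero. By Lemma S2, $\zeta$ is within $z$ of its zero set with conditional probability at least $2\Phi(z)-1$. On that event, $D\le z|w|\le z$. ∎

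## S4 Proof of Theorem 3

Write $n=n_2$. It suffices to show that every sequence of laws $P_n\in\mathcal P$ and sizes $n_1\ge n$ has a subsequence along which the conclusions hold. By compactness we may assume that $P_n\to P$ weakly. Population quantities refer to $P_n$ unless stated otherwise.

Under Assumption 2, the quantities $\theta$, $J$, $\Omega$, $\lambda$ and $\sigma$ are continuous in the law. The function $m$ and its derivatives are bounded and equicontinuous in $\theta$, so the uniform law of large numbers holds along the sequence. The usual argument for estimating equations shows that the roots exist with probability tending to one, and that
$$
\hat\theta-\theta=O_P(n^{-1/2}),\qquad \hat\tau_{1,\mathrm{ep}}-\tau_{\mathrm{ep}}=\bar\phi+o_P(n_1^{-1/2}).
$$
Here $\bar\phi$ is an average over $\mathcal S_1$. All other averages below are over $\mathcal S_2$.

Put $r=v^{1/2}+n^{-1}$. Since $v\ge\operatorname{var}(\psi)/n_1$, we have $n_1^{-1/2}=O(r)$. In particular, $\hat s=s+o_P(r)$.

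**Step 1: a uniform expansion.** Let $M=(m,\dot m-J)$ and $J'=E(\ddot m)$, evaluated at $\theta$. For a vector–matrix pair $x=(x_1,x_2)$, define
$$
D_1(x)=-J^{-1}x_1,\qquad D_2(x)=-J^{-1}\big\{x_2D_1(x)+\tfrac12J'[D_1(x),D_1(x)]\big\}.
$$
Hats denote sample versions at $\hat\theta$. Let $d_1(u)$ and $d_2(u)$ be $\hat D_1$ and $\hat D_2$ evaluated at $n^{-1}\sum_ju_j\hat M_j$. By implicit differentiation, they are the linear and quadratic Taylor terms of the weighted root. With subscripts denoting components of $\theta$,
$$
\begin{aligned}
g^Tu&=L(d_1),\qquad \tfrac12u^THu=L(d_2)-d_{1,\lambda}^Td_{1,\mathrm{ep}},\\
L(y)&=y_\tau-\hat\lambda^Ty_{\mathrm{ep}}-(\hat\tau_{2,\mathrm{ep}}-\hat\tau_{1,\mathrm{ep}})^Ty_\lambda .
\end{aligned}\tag{S3}
$$

All remainders below are uniform over $|u|\le z$. Because $n^{-1}\sum_j|u_j|\le zn^{-1/2}$, we have $d_1=O_P(n^{-1/2})$ and $d_2=O_P(n^{-1})$. Put $\tilde\theta=\hat\theta+d_1+d_2$. A Taylor expansion at $\hat\theta$ gives
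$$
n^{-1}\sum_j(1+u_j-\bar u)\,m(W_j;\tilde\theta)=O_P(n^{-3/2}).
$$
Now expand the same expression at $\theta$. Write $y=\tilde\theta-\theta$, and let $x=\bar M(u)$ be the weighted average of the $M_j$. Both are $O_P(n^{-1/2})$, and
$$
x_1+(J+x_2)y+\tfrac12J'[y,y]=O_P(n^{-3/2}).
$$
This gives first $y=D_1(x)+O_P(n^{-1})$, and then $y=D_1(x)+D_2(x)+O_P(n^{-3/2})$.

Define the quadratic form
$$
Q(x)=D_2(x)_\tau-\lambda^TD_2(x)_{\mathrm{ep}}-D_1(x)_\lambda^TD_1(x)_{\mathrm{ep}} .
$$
Since $D_1(M)_\tau-\lambda^TD_1(M)_{\mathrm{ep}}=\chi$, we obtain
$$
\tilde\theta_\tau-\tilde\theta_\lambda^T(\tilde\theta_{\mathrm{ep}}-\tau_{\mathrm{ep}})-\tau=\bar\chi(u)+Q\{\bar M(u)\}+O_P(n^{-3/2}),\tag{S4}
$$
where $\bar\chi(u)$ is the weighted average of the $\chi_j$. At $u=0$, the left side is $\hat\tau_\infty-\tau$.

By (S3), $\hat\tau+g^Tu+\frac12u^THu$ differs from $\tilde\theta_\tau-\tilde\theta_\lambda^T(\tilde\theta_{\mathrm{ep}}-\hat\tau_{1,\mathrm{ep}})$ by $O_P(n^{-3/2})$. Hence
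$$
\hat\tau+g^Tu+\tfrac12u^THu-\tau=\lambda^T\bar\phi+\bar\chi(u)+Q\{\bar M(u)\}+o_P(r).\tag{S5}
$$

**Step 2: the trace.** Apart from the remainder, both sides of (S5) are quadratic polynomials in $u$. The quadratic part of such a polynomial $q$ is $\{q(u)+q(-u)\}/2-q(0)$. Their Hessians therefore differ by $o_P(r)$ in operator norm. Each has rank at most $k+k^2$, so their traces also differ by $o_P(r)$. Since $\bar M(u)=\bar M+n^{-1}\sum_ju_j(M_j-\bar M)$,
$$
\tfrac12\operatorname{tr}H=n^{-2}\sum_jQ(M_j-\bar M)+o_P(r)=n^{-1}E\{Q(M)\}+o_P(r).\tag{S6}
$$

**Step 3: the limit.** Let $\xi=(\chi/\sigma,M)$, with $\chi/\sigma=0$ if $\sigma=0$. Pass to a subsequence along which $\operatorname{var}(\xi)\to S$ and
$$
s/r\to\kappa_0,\qquad \sigma/(n^{1/2}r)\to\kappa_1,\qquad 1/(nr)\to\kappa_2 .
$$
The form $Q$ converges to its version $Q_P$ at $P$. By Assumption 3, $\xi$ has bounded third moments. Its sample covariance $\hat S$ thus converges in probability to $S$. By Lyapunov's theorem, $\lambda^T\bar\phi/r$ and $n^{1/2}\bar\xi$ have a joint normal limit along a further subsequence.

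The covariance between these two variables is $O\{(n/n_1)^{1/2}\}$. If $\kappa_2>0$, then $n_1^{-1/2}=O(n^{-1})$, so the covariance tends to zero. If $\kappa_2=0$, only the first coordinate of $\xi$ contributes to the limit of (S5), and it is uncorrelated with $\phi$. In both cases we may treat the two limits as independent.

Define
$$
f(x_0,x)=\kappa_0x_0+\kappa_1(S^{1/2}x)_1+\kappa_2Q_P\{(S^{1/2}x)_{-1}\},
$$
where the subscript $-1$ drops the first coordinate. Let $G$ be standard normal on the domain of $f$. By (S6), $\operatorname{tr}H/(2r)\to Ef(G)$ in probability.

As $(u_0,u)$ ranges over the ball in (2), the vector $\big(u_0,\ n^{-1/2}\sum_ju_j(\xi_j-\bar\xi)\big)$ ranges over $\{(x_0,\hat S^{1/2}x):x_0^2+|x|^2\le z^2\}$. Let $L_-$ and $L_+$ be the endpoints of (2). By (S5) and the continuous mapping theorem,
$$
r^{-1}(L_--\tau,\ L_+-\tau)\ \to\ \Big(\min_{|x-G|\le z}f(x)-Ef(G),\ \max_{|x-G|\le z}f(x)-Ef(G)\Big)\tag{S7}
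$$
in distribution.

**Step 4: conclusions.** The length bound in (ii) follows from (S7).

Suppose that $\kappa_2=0$, which is equivalent to $n^2v\to\infty$. Then $f$ is linear with a gradient of unit length. By (S5) and (S6), the endpoints are $\hat\tau\pm zv^{1/2}+o_P(v^{1/2})$. This completes (ii). In this case the coverage tends to $2\Phi(z)-1\ge c(z)$.

Suppose that $\kappa_2>0$. On the scale of (S7), $\mathcal I(z)$ has an additional margin tending to $\varepsilon\kappa_2>0$ at each end. By the portmanteau theorem, the lower limit of its coverage is at least
$$
P\Big\{\min_{|x-G|\le z}f(x)\le Ef(G)\le\max_{|x-G|\le z}f(x)\Big\}.
$$
Theorem 1 bounds this below by $c(z)$, which proves (i).

For (iii), only the case $\kappa_2>0$ remains. There $\sigma\le n^{1/2}r\to0$, so $\sigma=0$ at $P$. By (S4) under the fixed law $P$, the limit law of $n(\hat\tau_\infty-\tau)$ is that of $Q_P(V)$, where $V\sim\mathcal N\{0,\operatorname{var}_P(M)\}$. The quadratic part of $f(G)$ has the law of $\kappa_2Q_P(V)$, and is therefore symmetric. Its characteristic function is $\prod_l(1-it\nu_l)^{-1/2}$, where the $\nu_l$ are the eigenvalues of $\nabla^2f$. Symmetry gives $\prod_l(1-it\nu_l)=\prod_l(1+it\nu_l)$ for all $t$. The eigenvalues are thus symmetric about zero, and Theorem 2 applies in place of Theorem 1. ∎

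## S5 Proof of Proposition 1

We begin with identities that we also use in Section S6. Suppose that $\phi$ is scalar and that $\tau_{\mathrm{ep}}-\tau=a^Tb$ holds as an identity between smooth functionals, including at empirical laws. Let $\psi_a$ and $\psi_b$ be the influence functions of $a$ and $b$. Differentiation at the empirical law gives
$$
\hat\phi_j-\hat\psi_j=\hat b^T\hat\psi_{a,j}+\hat a^T\hat\psi_{b,j}.\tag{S8}
$$
Let $\hat K_a$ and $\hat K_b$ be the least squares coefficients of $\hat\psi_a$ and $\hat\psi_b$ on $\hat\phi$. Then
$$
1-\hat\lambda=\hat b^T\hat K_a+\hat a^T\hat K_b,\qquad
\hat\tau=\hat\tau_{1,\mathrm{ep}}-\hat a^T\hat b+(1-\hat\lambda)(\hat\tau_{2,\mathrm{ep}}-\hat\tau_{1,\mathrm{ep}}).\tag{S9}
$$

In Example 2, the omitted-variable formula for least squares is such an identity. Here $\hat a$ is the difference between arms in the mean of $U$, and $\hat b$ is the fitted coefficient of $U$. Write $n=n_2$ and $\omega^2=3/16$. At $a=b=0$,
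$$
\psi_a=(4A-2)U,\qquad \psi_b=U(Y-\tfrac14),\qquad \phi=(4A-2)(Y-\tfrac14).
$$
These are uncorrelated, with variances $4$, $\omega^2$ and $4\omega^2$.

*(i)* Take $a=2zn^{-1/2}$ and $b=\omega zn^{-1/2}$. Then $n^{1/2}(\hat a/2,\hat b/\omega)$ converges in distribution to $Z\sim\mathcal N\{(z,z),I_2\}$, and $\hat K_a,\hat K_b\to0$ in probability. By (S8), (S9) and $n^2/n_1\to0$, we have jointly
$$
n(\hat\tau-\tau)\to2\omega(z^2-Z_1Z_2),\qquad n^2\hat v\to4\omega^2|Z|^2 .
$$
The lower limit in (i) is thus at least $P(Z_1Z_2+z|Z|<z^2)$. Now
$$
Z_1Z_2+z|Z|=\tfrac12(Z_1+Z_2)^2+\tfrac12z^2-\tfrac12(|Z|-z)^2 .
$$
The event therefore occurs whenever $|Z_1+Z_2|<z$. Since $Z_1+Z_2\sim\mathcal N(2z,2)$, the bound follows.

*(ii)* We have
$$
n\hat v'=\hat\sigma^2+\hat\lambda^2\hat\Omega\{1-(1-n/n_1)\hat\Omega/\hat\Omega_1\}.
$$
By (S8) and (S9), $\hat\sigma^2=O_P(n^{-1})$ and $\hat\lambda\to1$ in probability. Also $n/n_1=o(n^{-1/2})$ and $\hat\Omega_1=\Omega+o_P(n^{-1/2})$. Let $\hat p_t$ be the mean outcome and $\hat\pi_t$ the fraction of units in arm $t$. Then $\hat\Omega=\sum_t\hat p_t(1-\hat p_t)/\hat\pi_t$, whose derivative in $\hat p_t$ is nonzero at $1/4$. By the delta method,
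$$
n^{3/2}\hat v'=-n^{1/2}(\hat\Omega-\Omega)+o_P(1)
$$
has a centered nondegenerate normal limit.

*(iii)* Compare $a=b=0$ with $a=b=(\delta/n)^{1/2}$, where $\tau=-\delta/n$. The law of $(A,Y)$ is the same under both, so units outside $\mathcal S_2$ contribute no Kullback–Leibler divergence. Each validation unit contributes $O(\delta/n)$, because the cell probabilities are bounded below and smooth in $(a,b)$. For small $\delta$, Pinsker's inequality bounds the total variation distance by 0.1. At $a=b=0$, a uniformly valid interval therefore contains both $0$ and $-\delta/n$ with probability at least $0.95+0.85-1-o(1)$. ∎

## S6 Proof of Proposition 2

We first derive an exact factorization, valid for any law under which the fits exist. The subscript $\mathrm{ep}$ marks fits without $U$. In arm $t$, write
$$
\mu_t-\mu_{t,\mathrm{ep}}=\bar h_t\{(\eta_t-\eta_{t,\mathrm{ep}})^TX+\beta_t^TU\},
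$$
where $\bar h_t>0$ is the average of $h'$ between the two linear predictors. Subtracting the two score equations for $X$ gives $E\{1(A=t)X(\mu_t-\mu_{t,\mathrm{ep}})\}=0$. Hence $\eta_t-\eta_{t,\mathrm{ep}}=-\Pi_t^T\beta_t$, where $\Pi_tX$ is the least squares fit of $U$ on $X$ with weights $1(A=t)\bar h_t$. Therefore
$$
\mu_t-\mu_{t,\mathrm{ep}}=\beta_t^T\tilde U_t,\qquad \tilde U_t=\bar h_t(U-\Pi_tX).
$$
The same argument gives $e-e_{\mathrm{ep}}=\gamma^T\tilde U_e$. Each $\tilde U$ is a function of $(X,U)$ that depends smoothly on finitely many parameters defined by estimating equations.

Put $\pi_1=e$ and $\pi_0=1-e$. The AIPW functional for arm $t$ is $E\{\mu_t+1(A=t)(Y-\mu_t)/\pi_t\}$. It exceeds its error-prone version by
$$
E\Big[\Big\{1-\frac{1(A=t)}{\pi_{t,\mathrm{ep}}}\Big\}(\mu_t-\mu_{t,\mathrm{ep}})\Big]
+E\Big[1(A=t)\Big(\frac1{\pi_t}-\frac1{\pi_{t,\mathrm{ep}}}\Big)(Y-\mu_t)\Big].
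$$
Taking the difference between arms yields $\tau_{\mathrm{ep}}-\tau=a^Tb$, with $a=(a_0,a_1,\gamma)$, $b=(\beta_0,\beta_1,b_e)$ and
$$
a_t=E\Big\{\frac{(A-e_{\mathrm{ep}})\tilde U_t}{\pi_{t,\mathrm{ep}}}\Big\},\qquad
b_e=E\Big\{\frac{(Y-\mu_A)\tilde U_e}{\pi_A\,\pi_{A,\mathrm{ep}}}\Big\}.
$$

At the law $P$ in the proposition, $e_{\mathrm{ep}}=e=E(A\mid X,U)$ and $\mu_A=E(Y\mid A,X,U)$. Thus $a=b=0$. The population version of (S8) gives $\psi=\phi$, so $\sigma=0$.

The derivative of $a_t$ through the factor $\tilde U_t/\pi_{t,\mathrm{ep}}$ vanishes at $P$, because $E(A-e\mid X,U)=0$. The only remaining nuisance contribution comes from the propensity score equations. Hence $\psi_a$ is $A-e$ times a function of $(X,U)$. Similarly, $\psi_b$ is $Y-\mu_A$ times a function of $(A,X,U)$. Both working models are correct, so
$$
\phi=(2A-1)(Y-\mu_A)/\pi_A+\mu_1-\mu_0-\tau .
$$
It follows that $\psi_a$ is uncorrelated with both $\psi_b$ and $\phi$. In particular, $\hat K_a\to0$ in probability. Let $K_b$ be the limit of $\hat K_b$. By (S9),
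$$
\hat\tau_\infty-\tau=-\hat a^T\{\hat b-K_b(\hat\tau_{2,\mathrm{ep}}-\tau_{\mathrm{ep}})\}+o_P(n_2^{-1}).
$$
The two factors, multiplied by $n_2^{1/2}$, converge jointly to uncorrelated centered normal vectors. This proves the proposition. ∎

Finally, suppose that $(\psi_a,\psi_b,\phi)$ has a nonsingular covariance matrix at $P$. At nearby laws, $-\chi$ is the residual of $b^T\psi_a+a^T\psi_b$ on $\phi$. By continuity, there is a constant $C$ such that, in a neighborhood of $P$,
$$
\sigma\ge C^{-1}(|a|+|b|),\qquad |\chi|\le C(|a|+|b|).
$$
Assumption 3 holds in this neighborhood, and $\sigma=0$ there only if $\gamma=\beta_0=\beta_1=0$. Theorem 3(iii) therefore applies to any compact set of correctly specified laws in the neighborhood.
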